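# Online Knapsack with Small or Divisible Items: The Optimal Ratio for Every Known Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online knapsack problem with unit capacity, value-to-weight ratios in $[L,U]$, and information about the total weight $W$. Items are divisible. The results carry over to indivisible items of weight at most $\varepsilon$, with an error that vanishes with $\varepsilon$. Wu, Bao, and Zhou (2025) found the best competitive ratio that holds for all known $W$ at once, namely $\mathcal W(\frac{U-L}{eL})+1$, where $\mathcal W$ is the Lambert-W function. We improve this ratio for every $W$, and we characterize the optimum at each real $W>1$ by an extremal problem for bounded martingales. The Martingale Envelope Algorithm (MEA) attains the optimum, although we do not claim that it is efficient. The Shadow Knapsack Algorithm (SKA) is efficient and has an explicit ratio. It is optimal when $W$ or $W/(W-1)$ is an integer. Elsewhere it is within an additive $(W-1)^5$ of the optimum for $W<2$, and within $O(W^{-4})$ for $W>2$ and fixed $U/L$. Finally, for a predicted total weight, the Reserve-and-Fill Algorithm (RFA) attains the exact frontier of consistency and robustness guarantees that hold for all predictions.

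## Introduction

In the online knapsack problem, items arrive one at a time, and each must be packed or discarded before the next is seen. Suppose that the capacity is 1, items are small, and value-to-weight ratios lie in $[L,U]$. With $\theta=U/L$, the optimal competitive ratio is $1+\ln\theta$ (Zhou, Chakrabarty, and Lukose 2008). Wu, Bao, and Zhou (2025) showed that announcing the total weight $W$ lowers it to
$$c_\infty=1+\mathcal W\!\left(\tfrac{\theta-1}{e}\right),$$
which their Known Weight Algorithm (KWA) attains.

The number $c_\infty$ does not depend on $W$, and the matching lower bound uses inputs of unbounded total weight. A decision maker who knows $W$ faces a different question: what is the best ratio for that particular $W$? Two situations show why it matters.

1. **Oversubscribed capacity.** A carrier knows that requests will exceed its space by 25%. It must turn away a fifth of the cargo, and it should do much better than a carrier with unlimited demand.
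2. **Rate-limited selling.** A trader has $N$ periods and may sell a fraction $w$ of its stock in each. This is a knapsack problem with $W=Nw$, which need not be large or an integer.

We first answer the question for every real $W>1$. The optimal ratio $R^*(W)$ is determined by the largest expected value of the best unit of weight in a bounded martingale. MEA attains it deterministically, randomization does not help, and a finite recursion approximates it to any accuracy (Theorems 1–3).

We then make the answer explicit through SKA (Theorems 4 and 5). A natural benchmark is the ratio of El-Yaniv et al. (2001) for one-way trading, read at a real horizon $W$. It is the root $\tau(W)\in(1,\theta)$ of
$$\tau=W\Big(1-\big(\tfrac{\tau-1}{\theta-1}\big)^{1/W}\Big).$$
We prove that $R^*(W)=\tau(W)$ only at integers. At every other $W$ one can do strictly better. For $W<2$, SKA decides what to reject, and at $W=1+1/k$ it attains the optimum, which is the root in $(1,W)$ of
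$$R-1=(W-1)\big(1-\tfrac1\theta\big)\big(R/W\big)^{k+1}.\tag{1}$$
For $\theta=5$ the values are as follows.

| $W$ | $c_\infty$ | $\tau(W)$ | $R^*(W)$ |
|---|---|---|---|
| $5/4$ | 1.718 | 1.156 | 1.111 |
| $3/2$ | 1.718 | 1.258 | 1.210 |
| $2$ | 1.718 | 1.382 | 1.382 |

When neither $W$ nor $W/(W-1)$ is an integer, we obtain the characterization and close explicit bounds, but no closed formula.

Finally, we consider a predicted total weight. The Predicted Weight Algorithm (PWA) of Wu, Bao, and Zhou divides the capacity between two algorithms. We determine exactly which consistency and robustness guarantees can hold for all predictions, and RFA attains them (Theorem 6).

## Literature Review

El-Yaniv et al. (2001) solved one-way trading with a known horizon and no rate limit. Lorenz, Panagiotou, and Steger (2009) studied the integral version, $k$-search. The closest work besides Wu, Bao, and Zhou (2025) is that of Wang et al. (2025) on rate-limited selling. For $N$ periods and rate limit $w$, they state the guarantee $\tau(N-\lceil1/w\rceil+1)$. This tends to $c_\infty$ as $w\to0$ with $Nw>1$ fixed. Theorem 3 characterizes the optimum of their known-horizon problem for all $N$ and $w$ with $Nw>1$.

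Several of our tools have earlier sources. Hill and Kertz (1983) showed that martingales are extremal when a prophet and a gambler each choose one of several dependent bounded variables. They proved the sharp bound $\mathbb E\max_{0\le j\le n}X_j\le x+nx(1-x^{1/n})$ for $[0,1]$-valued martingales of mean $x$. Our staircase instances extend the extremal martingale for this bound to non-integer lengths. Deriving an online algorithm from the value function of a martingale problem follows the Burkholder method (Foster, Rakhlin, and Sridharan 2018). The subroutine in SKA tracks an offline optimum, as CR-Pursuit does (Lin et al. 2019). The fill-up step comes from KWA, and rounding by density classes comes from Daneshvaramoli et al. (2024).

### Learning-Augmented Online Algorithms

Consistency and robustness were introduced by Lykouris and Vassilvitskii (2021) and Purohit, Svitkina, and Kumar (2018). Sun et al. (2021) obtained Pareto-optimal thresholds for trading with a predicted maximum price. Our threshold design follows their general approach. Balseiro, Kroer, and Kumar (2022) treat horizon predictions for i.i.d. requests. For adversarial values, both Wu, Bao, and Zhou (2025) and Wang et al. (2025) split the capacity between an algorithm that trusts the prediction and one that ignores it. Neither proves that this trade-off is optimal.

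## Problem Formulation

Normalize $L=1$ and $U=\theta>1$, and put $H=\theta-1$. Item $i$ has weight $w_i>0$ and *density* (value-to-weight ratio) $p_i=1+Hz_i$, where $z_i\in[0,1]$. We write it as $(w_i,z_i)$. On its arrival, the algorithm irrevocably takes an amount $a_i\in[0,w_i]$, subject to $\sum a_i\le1$. Its value is $\mathrm{ALG}=\sum a_ip_i$. For a list $\sigma$ of items, define
$$T_\kappa(\sigma)=\max\Big\{\sum a_iz_i:\ 0\le a_i\le w_i,\ \sum a_i\le\kappa\Big\},\qquad T=T_1 .$$

In the known total weight problem, the algorithm is told $W=\sum w_i$, but not the individual weights. The case $W\le1$ is trivial, so we assume $W>1$. The offline optimum is then $\mathrm{OPT}=1+HT$. Let $R^*(W)$ be the infimum of $\sup\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$ over randomized algorithms, where the supremum is over inputs of total weight $W$.

In the predicted total weight problem, the algorithm is told a number $\hat W$. It is *$\beta$-consistent* if $\mathrm{OPT}\le\beta\,\mathbb E[\mathrm{ALG}]$ for every $\hat W$ and every input of weight $\hat W$. It is *$\gamma$-robust* if $\mathrm{OPT}\le\gamma\,\mathbb E[\mathrm{ALG}]$ for every $\hat W$ and every input.

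The next lemma connects this model to the 0–1 problem. All proofs are in the Appendix.

**Lemma 1 (Rounding).** *Suppose that all weights are at most $\varepsilon\le1$. Every deterministic algorithm can be converted into a deterministic 0–1 algorithm that loses at most $3\theta\sqrt\varepsilon$ in value. If the original algorithm takes every item in full, so does the new one.*

Our known-weight algorithms fill the knapsack and so earn at least 1. Their ratios therefore hold for the 0–1 problem up to the factor $(1-3\theta\sqrt\varepsilon)^{-1}$, provided that $3\theta\sqrt\varepsilon<1$.

## Martingale Envelope Algorithm (MEA)

A *martingale instance of weight $d$ and mean $y$* is a finite random sequence of items $(w_j,Z_j)$, adapted to a filtration on a finite probability space. We require that $w_j\ge0$, that $\sum w_j=d$ always, and that $(Z_j)$ is a $[0,1]$-valued martingale with $\mathbb EZ_1=y$. Items of weight zero are not shown to the algorithm. Define
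$$B(\sigma,d,y)=\sup_I\mathbb E\,T(\sigma+I),$$
where $I$ ranges over these instances and $+$ denotes concatenation. Put
$$G_W(y)=B(\emptyset,W,y),\qquad \rho(W)=\sup_{0\le y\le1}\frac{1+H\,G_W(y)}{1+Hy}.\tag{2}$$

We use a fill-up operation $\mathrm{FILL}_C$. Given online proposals $b_i\in[0,w_i]$, it outputs
$$b_i'=\max\Big\{b_i,\ C-\sum_{j<i}b_j'-d_i\Big\},\qquad d_i=W-\sum_{j\le i}w_j .$$

MEA keeps a line $A+\mu y$ above the function $B(\sigma,d,\cdot)$. When an item $(w,z)$ arrives, it rotates the line about its point at $y=z$, just far enough to stay above the new function.

**Algorithm 1: MEA**

1. Set $c=\rho(W)$, $A=(c-1)/H$, $\mu=c$, $\sigma=\emptyset$, and $d=W$.
2. When $(w,z)$ arrives, append it to $\sigma$ and subtract $w$ from $d$.
3. Compute the following, with $e=0$ if $z=0$:
$$e=\max\Big\{0,\ \sup_{0\le y<z}\frac{B(\sigma,d,y)-A-\mu y}{z-y}\Big\}.$$
4. Add $ez$ to $A$ and subtract $e$ from $\mu$.
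5. Propose $e/c$ to $\mathrm{FILL}_1$, take its output, and return to Step 2.

### Competitive Analysis of MEA

Both of our known-weight algorithms are analyzed through one sufficient condition.

**Lemma 2.** *(a) If $\sum b_i\le C\le W$, the outputs of $\mathrm{FILL}_C$ satisfy $b_i\le b_i'\le w_i$ and $\sum b_i'=C$.*

*(b) Let $c\ge1$. Suppose that an online rule chooses $e_i\in[0,w_i]$ so that, on every input of weight $W$,*
$$\sum e_i\le c,\qquad T\le\frac{c-1}{H}+\sum e_iz_i .\tag{3}$$
*Then applying $\mathrm{FILL}_1$ to the proposals $e_i/c$ gives a $c$-competitive algorithm.*

**Theorem 1 (Upper Bound).** *For every real $W>1$, MEA is $\rho(W)$-competitive.*

On a martingale instance, the timing of acceptances gives an online algorithm no advantage. This yields the converse.

**Theorem 2 (Optimality).** *For every real $W>1$, we have $R^*(W)=\rho(W)$. No randomized 0–1 algorithm for items of weight at most $\varepsilon$ has a ratio below $(1-\theta\varepsilon)\rho(W)$.*

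To evaluate (2), consider $N$ items of weight $W/N$. Set $B_N(z_1,\dots,z_N;y)=T$. For $j<N$, let $B_j(z_1,\dots,z_j;\cdot)$ be the least concave majorant on $[0,1]$ of
$$z\mapsto B_{j+1}(z_1,\dots,z_j,z;\,z).$$
Define $\rho_N(W)$ by (2) with $B_0$ in place of $G_W$.

**Theorem 3 (Finite Recursion).** *If the input is known to consist of $N$ divisible items of weight $W/N$, the optimal ratio is $\rho_N(W)$. Moreover,*
$$\rho_N(W)\le R^*(W)\le\rho_N(W)+\tfrac W2\sqrt{H/N}.$$

## Shadow Knapsack Algorithm (SKA)

MEA needs the function $B$, whose argument includes the history. SKA needs only a priority queue.

For $r\in(0,1]$, let $\psi_0(r)=0$, and let $\psi_k(r)=k(1-r^{1/k})$ for positive integers $k$. Interpolate linearly between integers:
$$\psi_{n+\varphi}=(1-\varphi)\psi_n+\varphi\,\psi_{n+1},\qquad 0\le\varphi<1 .$$

The subroutine $\mathrm{SHADOW}(\kappa,r)$ maintains an imaginary knapsack of capacity $\kappa$ from which items may be removed. Its contents are a step function $m$ on $[0,\kappa)$, initially equal to $r$. On item $(w,z)$, it selects the lowest-valued part $J$ of $\{m<z\}$ of measure $\min\{w,|\{m<z\}|\}$. It outputs
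$$b=\int_J\big(1-m(u)/z\big)\,du$$
and then sets $m=z$ on $J$. A heap implements this in amortized logarithmic time per item.

For $W\ge2$, the shadow knapsack holds the best items. For $W<2$, it holds the weight $W-1$ that the offline optimum discards.

**Algorithm 2: SKA**

1. If $W\ge2$:
   - Let $r\in(0,1)$ solve $\psi_W(r)=1+Hr$, and set $\bar R(W)=1+Hr$.
   - Let $e_i$ be the outputs of $\mathrm{SHADOW}(1,r)$.
2. If $W<2$, put $f=W-1$ and $W'=W/f$:
   - Let $r\in(0,1)$ solve $\psi_{W'}(r)=1-Hr/\theta$, and set $\bar R(W)=1+fHr/\theta$.
   - Run $\mathrm{SHADOW}(f,r)$ on the items $(w_i,1-z_i)$.
   - Pass its outputs through $\mathrm{FILL}_C$ with $C=f\psi_{W'}(r)$ to obtain $b_i'$. Set $e_i=w_i-b_i'$.
3. Take the outputs of $\mathrm{FILL}_1$ on the proposals $e_i/\bar R(W)$.

Each equation has a unique root. Indeed, for $D\ge1$, the function $\psi_D$ falls from $D$ to $0$ on $(0,1]$ with derivative at most $-1$.

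### Competitive Analysis of SKA

**Lemma 3.** *On an input of weight $W$, the outputs of $\mathrm{SHADOW}(\kappa,r)$ satisfy*
$$0\le b_i\le w_i,\qquad \sum b_i\le\kappa\,\psi_{W/\kappa}(r),\qquad T_\kappa\le\kappa r+\sum b_iz_i .$$

**Theorem 4 (Upper Bound).** *For every real $W>1$, SKA is $\bar R(W)$-competitive.*

**Theorem 5 (Tightness).** *If $W$ or $W/(W-1)$ is an integer, then $R^*(W)=\bar R(W)$. At $W=1+1/k$, this value is given by (1). In general,*
$$0\le\bar R(W)-R^*(W)\le
\begin{cases}(W-1)^5,&1<W<2,\\[2pt]
\min\Big\{\dfrac{2}{e^2n(n-1)},\ \dfrac{2\ln^2(1+\sqrt\theta)}{n^4}\Big\},&n=\lfloor W\rfloor\ge2 .\end{cases}$$

**Corollary 1.** *For every $W>1$, we have $R^*(W)\le\tau(W)<c_\infty$. The first inequality is strict exactly when $W$ is not an integer. Furthermore, on the principal branch of $\mathcal W$,*
$$\lim_{W\to\infty}R^*(W)=c_\infty,\qquad \lim_{W\downarrow1}\frac{R^*(W)-1}{W-1}=-\mathcal W\Big(-\frac{\theta-1}{e\theta}\Big).$$

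Thus the ratio of KWA is the limiting case $W\to\infty$, and a second Lambert-W constant governs the opposite limit.

## Reserve-and-Fill Algorithm (RFA)

Fix targets $1\le\beta<\gamma<\infty$. When $\beta\ge\gamma$, consistency adds no constraint to the classical problem. For $p\in[1,\theta]$, with $\ln^+=\max\{\ln,0\}$, define
$$Q(p)=\frac1\gamma\ln^+\frac{\theta\beta}{\gamma p},\qquad F(p)=\frac p\beta-1+Q(p).$$
An algorithm that has earned $p/\beta$ uses the reserve $Q(p)$ to remain robust if the input continues. The function
$$\Delta(p)=F(p)-\frac{p-1-\ln p}{\gamma}=\Big(\frac1\beta-\frac1\gamma\Big)p-1+\frac{1+\ln\max\{p,\theta\beta/\gamma\}}{\gamma}$$
is strictly increasing. If $\Delta(1)<0$, let $s=\max\{p\le\theta:\Delta(p)\le0\}>1$, and define the strictly increasing function
$$Y(p)=\begin{cases}(1+\ln p)/\gamma,&p\le s,\\[2pt] Y(s)+\displaystyle\int_s^p\frac{F'(t)}{t-1}\,dt,&p>s.\end{cases}$$
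With $b=\max\{s,\theta\beta/\gamma\}$, integration gives
$$Y(\theta)=\frac{1+\ln b}{\gamma}+\frac1\beta\ln\frac{\theta-1}{s-1}-\frac1\gamma\ln\frac{b-1}{s-1}.\tag{4}$$

Let $P(u)=1$ for $0\le u\le Y(1)$, and let $P(u)=Y^{-1}(u)$ for $Y(1)<u\le Y(\theta)$. Put
$$g(u)=\frac{P(u)}\beta-\int_0^uP .$$
RFA processes each item as a continuous stream. Below, $t$ is the weight seen, $u$ is the capacity used, and $p$ is the current density.

**Algorithm 3: RFA**

1. Let $t^*=\max\{\hat W,1/\beta\}$. Accept while $u<Y(p)$, and reject otherwise. End this phase when $t+g(u)$ first equals $t^*$, and record $P_1=P(u)$.
2. Accept everything until $t=t^*$. Let $u_2$ be the capacity used at that moment.
3. Thereafter, accept exactly while $u<u_2+\frac1\gamma\ln^+\frac{\beta p}{\gamma P_1}$.

### Analysis of RFA

**Theorem 6 (Exact Frontier).** *Let $1\le\beta<\gamma<\infty$. A possibly randomized algorithm can be both $\beta$-consistent and $\gamma$-robust if and only if*
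$$\Delta(1)<0\quad\text{and}\quad Y(\theta)\le1.\tag{5}$$
*RFA achieves every such pair. Condition (5) is also necessary for 0–1 algorithms, however small the items are.*

RFA rejects nothing before it has earned $1/\gamma$. By Lemma 1, its guarantees therefore hold for 0–1 items up to the factor $(1-3\gamma\theta\sqrt\varepsilon)^{-1}$, provided that $3\gamma\theta\sqrt\varepsilon<1$.

Formally setting $1/\gamma=0$ gives $s=\beta$ and turns (5) into $\beta\ge c_\infty$. For $\theta=5$ and $\gamma=2(1+\ln5)$, the consistency guarantee of PWA is about $2.07$. Formula (4) shows that the optimum is about $1.95$.

## Conclusion

For divisible items, and in the limit of small indivisible items, we characterized the optimal ratio at every known total weight and gave an algorithm that attains it. We also gave an efficient algorithm that is exact on two infinite families of weights and nearly exact elsewhere, and we found the consistency–robustness frontier over all predictions. Two questions remain open. One is whether $R^*(W)$ has a closed form at the remaining weights, where the natural monotone instances are not extremal (see the remark after the proof of Corollary 1). The other is the frontier for one fixed prediction $\hat W$.

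# Appendix

## Complete Proof for MEA

### Proof of Lemma 1

Divide $[1,\theta]$ into $K=\lceil\varepsilon^{-1/2}\rceil$ equal intervals, and keep one counter for each, initially zero. When the simulated algorithm takes $a_i$, add $a_i$ to the counter of the interval containing $p_i$. If that counter is now at least $w_i$, accept the item and subtract $w_i$.

Every counter stays in $[0,\varepsilon)$, so the packing is feasible. Rounding densities down to interval endpoints costs at most $H/K$. The weight left in the counters costs at most $K\theta\varepsilon$. The sum is at most $3\theta\sqrt\varepsilon$. If $a_i=w_i$ for all $i$, every item is accepted. ∎

### Proof of Lemma 2

(a) We have $\sum_{j<i}b'_j+d_{i-1}\ge C$, by $d_0=W\ge C$ for $i=1$ and by the definition of $b'_{i-1}$ otherwise. Hence $b_i'\le w_i$.

The second term attains the maximum for some $i$. Otherwise $b'=b$, and the last item would give $\sum b_i>C$. For such an $i$, we have $\sum_{j\le i}b'_j=C-d_i$. All later items are then taken in full, so the total is $C$.

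(b) By (a), the amounts satisfy $a_i\ge e_i/c$ and $\sum a_i=1$. Therefore
$$c\cdot\mathrm{ALG}=c+cH\sum a_iz_i\ge c+H\sum e_iz_i\ge1+HT=\mathrm{OPT}.\qquad∎$$

### Proof of Theorem 1

We need three properties of $B$.

First, $B$ is concave in $y$, since an initial coin toss can choose between two martingale instances. The shorter instance is padded with items of weight zero.

Second, $B$ is nondecreasing in $y$. For $y<y'$, replacing $Z_j$ by $1-(1-Z_j)\frac{1-y'}{1-y}$ gives a pointwise larger martingale of mean $y'$.

Third, for $w\le d$,
$$B(\sigma+(w,z),d-w,y)\le B(\sigma,d,y)+w(z-y)^+.\tag{6}$$
Indeed, replacing $(w,z)$ by $(w,y)$ lowers $T$ by at most $w(z-y)^+$. The deterministic item $(w,y)$, followed by a martingale instance of mean $y$, is again a martingale instance of mean $y$.

We show that MEA maintains
$$\mu\ge0,\qquad B(\sigma,d,y)\le A+\mu y\quad\text{for all }y\in[0,1].\tag{7}$$
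This holds initially by (2). Suppose that it holds before $(w,z)$ arrives. Let $B'(y)$ be the left side of (6), and put $h(y)=B'(y)-A-\mu y$. Then $h$ is concave and $h(y)\le w(z-y)^+$. In particular, $0\le e\le w$.

For $y<z$, monotonicity gives $B'(y)\le B'(z)\le A+\mu z$. Hence $h(y)\le\mu(z-y)$, and so $e\le\mu$.

It remains to show that $h(y)\le e(z-y)$ for all $y$. For $y<z$, this is the definition of $e$. For $y=z$, and for $y>z$ when $e=0$, it follows from $h(y)\le0$. Suppose that $y>z$ and $e>0$. For every $y'<z$, concavity and $h(z)\le0$ give
$$h(y)\le-(y-z)\frac{h(y')}{z-y'}.$$
Taking the supremum of the quotient over $y'$ proves the claim. Thus (7) holds after the update.

At the end, $d=0$ and $B(\sigma,0,0)=T(\sigma)$. So (7) gives $T\le A=(c-1)/H+\sum e_iz_i$ and $\sum e_i=c-\mu\le c$. Lemma 2 applies. ∎

### Proof of Theorem 2

Run any algorithm on a martingale instance of weight $W$ and mean $y$. Let $a_j$ be the amount it takes from item $j$, averaged over its own randomness. Then $(a_j)$ is adapted and $\sum a_j\le1$. By the martingale property,
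$$\mathbb E\,\mathrm{ALG}=\mathbb E\sum_ja_j(1+HZ_j)=\mathbb E\Big[(1+HZ_{\rm last})\sum_ja_j\Big]\le1+Hy .$$
On the other hand, $\mathbb E\,\mathrm{OPT}=1+H\,\mathbb ET$. Taking suprema shows that the ratio is at least $\rho(W)$. Theorem 1 gives equality.

For the 0–1 problem, cut each item into pieces of weight at most $\varepsilon$. The bound on $\mathbb E\,\mathrm{ALG}$ is unchanged. Packing the pieces greedily by density loses at most $\theta\varepsilon\le\theta\varepsilon\cdot\mathrm{OPT}$ against the fractional optimum. ∎

### Proof of Theorem 3

The least concave majorant at $y$ is the supremum of expectations over finitely supported laws of mean $y$. By backward induction, $B_j$ is therefore the analogue of $B$ for continuations with $N-j$ items of weight $W/N$. The proofs of Theorems 1 and 2 apply to this class without change. This gives the first assertion, and also $B_0\le G_W$.

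Now take any martingale instance of weight $W$ and mean $y$. For $t<W$, let $j(t)=\min\{j:w_1+\dots+w_j>t\}$, and let $j(W)$ be the last index. These are nondecreasing bounded stopping times, so $M_t=Z_{j(t)}$ is a martingale of mean $y$.

Put $t_i=iW/N$. Replacing $M_t$ by $M_{t_i}$ on each interval $[t_{i-1},t_i)$ gives a martingale instance with equal weights. The change in $T$ is at most the $L^1$ distance between the two paths. By orthogonality of increments and Cauchy–Schwarz, the expected distance is at most
$$\frac WN\sum_{i=1}^N\sqrt{\mathbb E(M_{t_i}-M_{t_{i-1}})^2}\le\frac W{\sqrt N}\sqrt{\mathbb EM_W^2}\le W\sqrt{y/N}.$$
Thus $G_W(y)\le B_0(y)+W\sqrt{y/N}$. Finally, $H\sqrt y/(1+Hy)\le\sqrt H/2$. ∎

## Complete Proof for SKA

### Proof of Lemma 3

Clearly $0\le b_i\le|J|\le w_i$. By induction, $m$ describes the best weight $\kappa$ among the items seen and an extra item $(\kappa,r)$. Each step increases $\int m$ by $b_iz_i$. This proves the bound on $T_\kappa$.

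Suppose that the point $u$ is updated $k=k(u)\ge1$ times, through the levels $r=m_0<\dots<m_k\le1$. By the AM–GM inequality, its total contribution to the outputs is
$$\sum_{j=1}^k\Big(1-\frac{m_{j-1}}{m_j}\Big)\le k(1-r^{1/k})=\psi_k(r).$$
Points that are never updated contribute $\psi_0=0$. Also, $\int_0^\kappa k(u)\,du\le W$.

For $r<1$, the function $D\mapsto D(1-r^{1/D})$ is increasing and strictly concave, and it tends to $0$ as $D\downarrow0$. Its interpolant $D\mapsto\psi_D(r)$ is therefore nondecreasing and concave. Jensen's inequality gives $\sum b_i\le\kappa\psi_{W/\kappa}(r)$. ∎

### Proof of Theorem 4

For $W\ge2$, Lemma 3 gives (3) with $c=\psi_W(r)=1+Hr$.

For $W<2$, write $\psi=\psi_{W'}(r)$. Lemma 3 and Lemma 2(a) give $\sum b_i'=f\psi$. Hence
$$\sum e_i=W-f\psi=1+fHr/\theta=\bar R .$$
The offline optimum discards the worst weight $f$. Let $T_f^-$ denote $T_f$ of the items $(w_i,1-z_i)$. Then
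$$T=\sum w_iz_i-f+T_f^-\le\sum w_iz_i-f+fr+\sum b_i'(1-z_i)=f(r+\psi-1)+\sum e_iz_i .$$
Since $f(r+\psi-1)=fr/\theta=(\bar R-1)/H$, condition (3) holds. ∎

### Proof of Theorem 5

**The staircase.** Let $\Lambda=n+\varphi$, with $n\ge2$ an integer and $0\le\varphi<1$. Fix $x\in(0,1)$. For $t=j+u\in[0,\Lambda)$, with $j$ an integer and $u\in[0,1)$, put
$$q(t)=\begin{cases}x^{1-j/n},&u<\varphi,\\ x^{1-j/(n-1)},&u\ge\varphi.\end{cases}$$
This function equals $x$ on $[0,1)$. It is nondecreasing, because $j/n\le j/(n-1)\le(j+1)/n$ for $j\le n-1$.

Let $\omega$ be uniform on $[0,1]$, and set $M_t=q(t)\mathbf 1[\omega\le x/q(t)]$. Only finitely many events are involved. The constant pieces of $q$ therefore define a martingale instance of weight $\Lambda$ and mean $x$.

If $M$ is positive exactly on $[0,t_0)$, then $t_0\ge1$ and
$$T=\int_{t_0-1}^{t_0}q=x+\int_1^{t_0}\big(q(t)-q(t-1)\big)\,dt .$$
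Since $\Pr[t_0>t]=x/q(t)$, we obtain
$$\mathbb ET=x+x\int_1^\Lambda\Big(1-\frac{q(t-1)}{q(t)}\Big)dt=x\big(1+\psi_{\Lambda-1}(x)\big).\tag{8}$$

**Choice of $x$.** Given $r\in(0,1)$, put $\ell=\ln(1/r)$, and define $\delta$ by
$$\mathbb ET=r+\big(\psi_\Lambda(r)-\delta\big)x.\tag{9}$$
If $\varphi=0$, choose $x=r^{(n-1)/n}$. Then (8) gives $\delta=0$. Otherwise choose $x=r^{n/(n+1)}$, which gives
$$\delta=(1-\varphi)\Big[e^{-\ell/(n+1)}+(n-1)e^{-n\ell/(n^2-1)}-ne^{-\ell/n}\Big].$$
The points $\ell/(n+1)$ and $n\ell/(n^2-1)$ differ by $\ell/(n^2-1)$. With weights $1$ and $n-1$, their mean is $\ell/n$. Taylor's theorem about this mean yields
$$0\le\delta\le\frac12\,e^{-\ell/(n+1)}\,\frac{n-1}{n}\Big(\frac{\ell}{n^2-1}\Big)^2=\frac{\ell^2e^{-\ell/(n+1)}}{2n(n-1)(n+1)^2}.\tag{10}$$

**Case $W\ge2$.** Take $\Lambda=W$ and the value of $r$ used by SKA. Theorem 2 and (9) give
$$R^*\ge\frac{1+Hr+H(\bar R-\delta)x}{1+Hx}\ge\bar R-\delta .$$
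This proves equality at integers.

The inequality $\ell^2e^{-\ell/(n+1)}\le4(n+1)^2/e^2$ gives the first bound in the minimum. For the second, $\psi_W\ge\psi_2$ implies that $r$ is at least the root of $1+Hr=2(1-\sqrt r)$. That root is $(1+\sqrt\theta)^{-2}$, so $\ell\le2\ln(1+\sqrt\theta)$. Now use $n(n-1)(n+1)^2\ge n^4$ in (10).

**Case $W<2$.** Take $\Lambda=W'$, so that $n=\lfloor W'\rfloor>1/f$, and again use the $r$ of SKA. Multiply all weights in the staircase by $f$, and replace $M$ by $1-M$. The result is a martingale instance of weight $W$ and mean $y=1-x$. By (9) and the identities in the proof of Theorem 4, its expected value of $T$ is
$$Wy-f+f\big(r+(\psi_{W'}(r)-\delta)x\big)=\frac{\bar R-1}{H}+\bar Ry-f\delta x .$$
Theorem 2 then gives
$$R^*\ge\bar R-\frac{Hf\delta x}{1+Hy}\ge\bar R-\frac{f\delta x}{1-x}.$$
This proves equality when $W'$ is an integer.

Otherwise, put $\xi=n\ell/(n+1)$. By (10), $\delta\le\xi^2/(2n^3(n-1))$. Also, $x/(1-x)=1/(e^\xi-1)\le1/\xi^2$. The gap is therefore at most
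$$\frac{f}{2n^3(n-1)}\le\frac f{n^4}<f^5 .$$

Finally, if $W=1+1/k$, then $W'=k+1$ and $\bar R=W-f\psi_{k+1}(r)=Wr^{1/(k+1)}$. Substituting this into $\bar R-1=fHr/\theta$ gives (1). ∎

### Proof of Corollary 1

The argument for $W\ge2$ in Theorem 4 is valid for every $W>1$. So $R^*(W)$ is at most the height at which $\psi_W(r)$ crosses the increasing line $1+Hr$. For $r\in(0,1)$,
$$\psi_W(r)\le W(1-r^{1/W})<\ln(1/r).$$
By strict concavity, the first inequality is strict at non-integer $W$. All three functions decrease in $r$, and the last two cross the line at heights $\tau(W)$ and $c_\infty$. Together with Theorem 5 at integers, this proves the comparisons.

As $D\to\infty$, we have $\psi_D(r)\to\ln(1/r)$, and monotonicity in $r$ makes the roots in Algorithm 2 converge. For $W\to\infty$, this gives $\bar R\to c_\infty$. For $W\downarrow1$, it gives $(\bar R-1)/f\to\lambda\in(0,1)$, where $\lambda=(1-1/\theta)e^{\lambda-1}$. This $\lambda$ is the stated Lambert-W value. Theorem 5 transfers both limits to $R^*$. ∎

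**Remark (the staircase is not extremal when $\varphi>0$).** Let $q_1<q_2$ be the values of $q$ on $[1,1+\varphi)$ and $[1+\varphi,2)$. On $[\varphi,1)$, replace $x$ by $X=x\pm\eta$ with equal probabilities, for a small $\eta>0$. Afterwards use $M_t=q(t)\mathbf 1[\omega\le X/q(t)]$. Conditional on $X$, the calculation in (8) applies with the first unit of weight sorted increasingly. It shows that $\mathbb ET$ changes by
$$\frac{\eta(x-\eta)}2\min\{\varphi,1-\varphi\}\Big(\frac1{q_1}-\frac1{q_2}\Big)-\frac{(1-\varphi)\eta^2}{q_2}.$$
This is positive for small $\eta$. Reflection gives the same conclusion for $W<2$ when $W'$ is not an integer.

## Complete Proof for RFA

Assume that $\Delta(1)<0$, and put $V(p)=pY(p)-\int_1^pY$. Then $V(p)=\int_0^{Y(p)}P$. Direct calculation gives
$$V=p/\gamma\ \text{ and }\ V-Y\ge F\quad\text{on }[1,s],\qquad V-Y=F\quad\text{on }(s,\theta].\tag{11}$$
We also use $1/\beta-1/(\gamma p)\le F'(p)\le1/\beta$, which holds almost everywhere.

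### Proof of Theorem 6: Sufficiency

Assume (5). On $(s,\theta]$, we have $V'=pF'/(p-1)\ge1/\beta$. Hence $V(p)\ge p/\gamma$ on all of $[1,\theta]$. If $s<\theta$, then $p/\beta-V(p)$ is nonincreasing on $[s,\theta]$ and ends at $1-Y(\theta)\ge0$. On $[1,s]$ it is positive. For $u\le Y(1)$, we have $g(u)=1/\beta-u>0$. Thus $g\ge0$ everywhere.

**Feasibility.** The quantity $t+g(u)$ is continuous, starts at $1/\beta\le t^*$, and is at least $t$. So Phase 1 ends by $t=t^*$, unless the input ends first. This phase uses capacity at most $Y(\theta)\le1$.

Suppose that it ends at utilization $u_1$. Phase 2 adds at most $g(u_1)$, and Phase 3 adds at most $Q(P_1)$. The total is at most
$$u_1+g(u_1)+Q(P_1)=1+F(P_1)-\Big(\int_0^{u_1}P-u_1\Big)\le1 .$$
The last step uses (11) if $u_1\ge Y(1)$, and $F(1)=\Delta(1)<0$ otherwise.

**Accounting.** Assign a base price to accepted weight, and define a level $\Pi$, as follows.

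| Phase | Base price | Level $\Pi$ |
|---|---|---|
| 1 | $P(u)$ | $P(u)$ |
| 2 | $1$ | $P_1$ |
| 3 | $(\gamma P_1/\beta)e^{\gamma(u-u_2)}$ | the base price |

Accepted weight has density at least its base price. The level never decreases. It is at least every earlier base price and every rejected density.

Write $\mathrm{ALG}=v+S$, where $v$ is the integral of the base prices and $S\ge0$. Integrating over all weight seen gives
$$\mathrm{OPT}\le\Pi+\int(p-\Pi)^+\,dt\le\Pi+S .$$

**Robustness.** If nothing has been rejected, then $\mathrm{ALG}=\mathrm{OPT}$. Otherwise we claim that $v\ge\Pi/\gamma$.

In Phases 1 and 2, a rejection implies that Phase 1 reached utilization $Y(1)$. Hence $v\ge V(\Pi)\ge\Pi/\gamma$. At the end of Phase 2, $v=P_1/\beta$ by the definition of $g$. In Phase 3, integration then gives
$$v=(P_1/\beta)e^{\gamma(u-u_2)}=\Pi/\gamma .$$
In every case, $\gamma\cdot\mathrm{ALG}\ge\Pi+S\ge\mathrm{OPT}$.

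**Consistency.** Let $W=\hat W$. If $\hat W\le1/\beta$, Phase 1 ends immediately and everything is accepted. Otherwise the input ends together with Phase 2. At that moment $v=\Pi/\beta$, so $\beta\cdot\mathrm{ALG}\ge\Pi+S\ge\mathrm{OPT}$. ∎

### Proof of Theorem 6: Necessity

Consider a $\beta$-consistent and $\gamma$-robust algorithm. All amounts and values below are expectations. Our inputs consist of blocks of weight 1. Cutting a block into equal small items does not change OPT, so the argument also covers 0–1 algorithms.

**The reserve.** Suppose that the algorithm has earned $v\ge1/\gamma$. We claim that its unused capacity is at least $\frac1\gamma\ln^+\frac{\theta}{\gamma v}$.

We may assume that $\gamma v<\theta$. Choose $\gamma v=t_0<t_1<\dots<t_K=\theta$, and present blocks of densities $t_1,\dots,t_K$. The input may stop after any block. By robustness, the additional value earned through block $l$ is therefore at least $(t_l-t_0)/\gamma$. Summation by parts shows that the additional capacity used is at least
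$$\sum_{l=1}^K\frac{t_l-t_{l-1}}{\gamma t_l}.$$
Refining the partition proves the claim.

**Two constraints.** Fix $N$, put $h=H/N$, and give the prediction $\hat W=N+1$. Present blocks of densities $p_j=1+jh$ for $j=0,\dots,N$. Let $u_j$ and $v_j$ be the capacity used and the value earned after block $j$. Robustness gives
$$v_j\ge p_j/\gamma.\tag{12}$$

After block $j$, the input may instead continue with $N-j$ blocks of density 1, reaching the predicted weight. Suppose that the algorithm takes an amount $a$ from them. Consistency gives $v:=v_j+a\ge p_j/\beta>1/\gamma$. The input may still continue, so the reserve claim gives
$$1\ge u_j+a+\frac1\gamma\ln^+\frac\theta{\gamma v}=u_j-v_j+\Big(v+\frac1\gamma\ln^+\frac\theta{\gamma v}\Big).$$
The expression in parentheses is nondecreasing for $v\ge1/\gamma$. Replacing $v$ by $p_j/\beta$ yields
$$v_j-u_j\ge F(p_j).\tag{13}$$
Since $v_0=u_0$, this shows that $\Delta(1)=F(1)\le0$.

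**Comparison with $Y$.** Suppose first that $\Delta(1)<0$. Let $u(p)=u_j$, where $p_j$ is the largest grid point not exceeding $p$. Then $v_j=pu(p)-\int_1^pu$. Put $D=Y-u$. Both $p/\gamma$ and $F$ are 1-Lipschitz, so (11)–(13) give
$$pD(p)\le h+\int_1^pD\quad(p\le s),\qquad (p-1)D(p)\le h+\int_1^pD\quad(p>s).$$
With $C=\max\{1,1/(s-1)\}$, it follows that $D^+(p)\le C\big(h+\int_1^pD^+\big)$ on $[1,\theta]$. Grönwall's inequality gives
$$Y(\theta)\le u(\theta)+Che^{CH}\le1+Che^{CH}.$$
Letting $N\to\infty$ proves that $Y(\theta)\le1$.

Finally, suppose that $\Delta(1)=0$. The algorithm is also $\beta'$-consistent for every $\beta'\in(\beta,\gamma)$. On this range, $\Delta(1)$ is strictly decreasing in the consistency parameter. The previous case therefore applies to $\beta'$, and its switching point $s'$ tends to 1 as $\beta'\downarrow\beta$. The lower bound on $F'$ gives
$$1\ge\Big(\frac1{\beta'}-\frac1\gamma\Big)\ln\frac{H}{s'-1}.$$
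The right side tends to infinity, a contradiction. Hence (5) holds. ∎
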